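# Minimax theory for individualized change points in the deep Cox model with current status data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a deep partially linear Cox model for current status data in which each subject has an individual change point $\theta^\top X+m(W)$, where $m$ is an unknown $s$-smooth function of $d$ covariates. Existing theory treats thresholds that are either finite-dimensional or fully nonparametric, and it does not determine how well $\theta$ can be estimated. Suppose that the covariate density is known only to be bounded above and below. We show, for every $s>0$ and $d\ge1$, that the minimax rate for $\theta$ is $n^{-\psi+o(1)}$, where

$$\psi=\frac1{s+d}\left\{s+\frac{d}{3+d/\min(s,1)}\right\}.$$

This is faster than the rate for $m$ and slower than the rate for $\theta$ under a known density. It is attained by a matching estimator that fits the hazard networks once and needs them to converge only at rate $n^{-1/7}$. The lower bound persists in a randomized trial with known hazards. Randomization does help in testing $\theta=0$, and for that problem we give a test with the optimal exponent and a normal null limit.

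**Keywords** Change point · Current status data · Deep neural network · Individualized threshold · Minimax rate

## 1 Introduction

A change-point model describes a risk that shifts abruptly once a covariate, such as age, passes a threshold. In clinical use there is little reason for the threshold to be the same for everyone. To tailor a therapy, one needs to know how the threshold moves with treatment and with the characteristics of the patient.

Finite-dimensional thresholds are well understood. Pons (2003) obtained the rate $n^{-1}$ for a common threshold in the Cox model, and Kosorok and Song (2007) treated transformation models. Deng et al. (2022) replaced the threshold by a hyperplane. Inference for change planes in regression was developed by Mukherjee et al. (2020) and Kang et al. (2022).

With current status data, one learns only whether the event preceded a single examination. Huang (1996) analyzed the Cox model under this scheme, and Wu et al. (2024) added a neural network component. Huang et al. (2026) then studied the model

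$$\Lambda(u\mid X,Z,E)=\Lambda_0(u)\exp\big[\beta^\top X+g(Z)+\{\gamma^\top X+h(Z)\}\mathbf 1\{E>\zeta\}\big] \tag{1}$$

with a constant $\zeta$. In breast cancer data they found a change at age 48 and suggested menopause as an explanation. The timing of menopause varies between patients, and they name individualized change points as a problem for future work.

Fully nonparametric thresholds behave differently. An $s$-smooth boundary in $d$ variables can be estimated with exponent $s/(s+d)$, and its integral can be estimated faster under a known design (Korostelev and Tsybakov 1993; Reiß and Selk 2017). Lee and Wang (2023) studied threshold regression with a nonparametric threshold, a shrinking jump and a smooth design density.

We consider model (1) with the semiparametric threshold

$$\zeta=\zeta(X,W)=\theta^\top X+m(W), \tag{2}$$

where $W$ is a subvector of $Z$. The parameter $\theta$ measures how far $X$ moves the change point among otherwise comparable patients. To our knowledge, its minimax rate has not been determined for any type of response. We make three contributions.

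(i) We construct an estimator of $\theta$ with error $O_P\{(\log n/n)^\psi\}$. It needs no smoothness of the covariate density and does not alternate between network training and threshold search.

(ii) We prove that the exponent $\psi$ is optimal for all $s$ and $d$, even with known hazards and randomized treatment. Knowing the covariate density as well raises it to $(s+d/2)/(s+d)$.

(iii) We give resampling-free tests of $\theta=0$ with optimal exponents. In a randomized trial, testing this hypothesis is polynomially easier than estimating $\theta$.

Several ingredients come from earlier work. Comparing two binary responses that share a nuisance effect goes back to Manski (1987), and close pairs were used under rough designs by Robins et al. (2008). The closest work on the lower bound is that of Aronow and Lopatto (2026) on variance estimation. They couple the design density to the regression function through Hermite perturbations and product representations of interpolating polynomials, reweight the prior, and split the sample into clusters. Our Lemmas 1 and 2 are versions of their devices, proved here in full. A related principle appears in Blanc and Valiant (2024). What is new in our lower bound is the treatment of a discontinuous likelihood, through a latent layer around the threshold whose position is itself hidden. This step produces the exponent $\psi$.

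Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, Section 4 treats testing, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model specification and methodology

### 2.1 Model

We observe $n$ independent copies of $(\Delta,V,E)$, where $V=(U,X,Z)$ and $\Delta=\mathbf 1\{T\le U\}$. The examination time $U$ lies in a compact interval, $X\in\mathbb R^p$, $Z\in[0,1]^r$ and $E\in[0,1]$. The vector $W$ consists of the first $d$ coordinates of $Z$. The failure time $T$ follows (1)–(2) and is independent of $U$ given $(X,Z,E)$.

Call $I=\mathbf 1\{E>\zeta(X,W)\}$ the *regime* of a subject. Then $\mathbb P(\Delta=1\mid V,E)=p_I(V)$, where

$$p_j(V)=1-\exp\big[-\Lambda_0(U)e^{\beta^\top X+g(Z)+j\{\gamma^\top X+h(Z)\}}\big],\qquad j=0,1.$$

Fix a reference law $\nu$ for $X$, supported in the unit ball, with mean zero and nonsingular covariance $\Sigma$. It may be discrete or continuous. Let $\mu$ be the product of $\nu$ and the uniform laws of $U$ and $Z$.

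By a *randomized trial* we mean that $\nu$ is uniform on $\{-1/2,1/2\}$, and that $X\sim\nu$ is independent of $(U,Z,E)$.

### 2.2 Estimation

Put $\bar s=\min(s,1)$ and

$$\omega=\frac d{3+d/\bar s},\qquad \psi=\frac{s+\omega}{s+d},\qquad \psi_*=\frac{s+d/2}{s+d}.$$

The tuning parameters are

$$H\asymp(\log n/n)^{1/(s+d)},\quad \delta=H^s,\quad t=H^\omega,\quad \kappa=\delta t,\quad b\asymp Ht^{1/\bar s},$$

with $1/H$ and $H/b$ integers. Divide $[0,1]^d$ into *cubes* of side $H$, and divide each cube into *blocks* of side $b$.

The constants $B$ and $c_0$ below are those of Section 3. The constant $C_0$ is sufficiently large, and $c_1$ is one quarter of the smallest eigenvalue of $\Sigma$. Split the sample into three parts of size $\lfloor n/3\rfloor$.

**Algorithm 1: Matching estimator of $\theta$**

1. *Hazards.* In the first part, fit $\hat p_0$ to the subjects with $E<0.1$ and $\hat p_1$ to those with $E>0.9$, both with values in $[0,1]$. For all remaining subjects define the surrogate regime
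$$Y=\frac{\Delta-\hat p_0(V)}{\hat p_1(V)-\hat p_0(V)}\quad\text{if }|\hat p_1(V)-\hat p_0(V)|\ge c_0,\qquad Y=0\quad\text{otherwise}.$$

2. *Surface.* In a cube $Q$ with corner $w_Q$, consider the functions $\sigma(x,w)=a^\top x+P\{(w-w_Q)/H\}$. Here $P$ is a polynomial of degree less than $s$, and all coefficients lie in $n^{-1}\mathbb Z\cap[-B,B]$. Using the second part, let $\hat\sigma$ maximize
$$\sum_{W_i\in Q}(Y_i-\tfrac12)\mathbf 1\{E_i>\sigma(X_i,W_i)\}.$$
Let $\hat m$ be its polynomial part, and let $\tilde\theta$ be the coordinatewise median of the slopes over all cubes.

3. *Matching.* Keep an independent Poisson$(n/4)$ number of subjects from the third part, or all of them if that number is too large. Let $\mathcal A$ be a minimal $\kappa$-net of the ball of radius $0.01$ about $\tilde\theta$. For distinct $a,a'\in\mathcal A$, form the residuals and the two groups
$$R=E-\hat m(W)-(a+a')^\top X/2,\qquad G_\pm=\{\pm(a-a')^\top X\ge c_1|a-a'|\}.$$
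A *box* is a block for $W$ times an interval $[j\kappa,(j+1)\kappa)$ for $R$, with $|j|\le C_0/t$. In each box that contains both groups, take the first subject of each group, with surrogates $Y^-$ and $Y^+$. Say that $a$ *beats* $a'$ if
$$D(a,a')=\sum_{\text{boxes}}(Y^--Y^+)>0.$$

4. *Selection.* Let $\hat\theta_n$ minimize $\max\{|a-a'|:a\text{ does not beat }a'\}$ over $a\in\mathcal A$, where no candidate beats itself.

After Step 1, the running time is polynomial in $n$.

## 3 Asymptotic properties

Let $\mathcal H^s(B)$ be the Hölder ball of smoothness $s$ and radius $B$ on $[0,1]^d$. We use the following conditions, with fixed $M>1$, $B\ge1$ and $c_0>0$.

(C1) The density $f$ of $(V,E)$ with respect to $\mu\otimes\mathrm{Leb}$ satisfies $1/M\le f\le M$.

(C2) $|\theta|\le1$, $m\in\mathcal H^s(B)$ and $0.1\le\zeta\le0.9$.

(C3) $c_0\le p_0,p_1\le1-c_0$ and $|p_1-p_0|\ge2c_0$.

(C4) For some $\eta_n=O(n^{-1/7})$, we have $\max_j\int|\hat p_j-p_j|\,d\mu\le\eta_n$ with probability tending to one, uniformly over the model.

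Condition (C1) allows dependence among the covariates and asks for no smoothness. Condition (C2) keeps the threshold inside the range of $E$, so the regimes used in Step 1 are known. Condition (C3) requires a jump at every covariate value. Some local condition of this kind is needed, because $m$ is not identified where the jump vanishes. Condition (C4) allows any learner, and deep networks satisfy it.

**Proposition 1** *Assume (C1) and (C2). Suppose that $\beta$, $\gamma$, $\Lambda_0$ and the Lipschitz constant of $\Lambda_0$ are bounded. Suppose that $g$ and $h$ belong to a composite Hölder class of Schmidt-Hieber (2020) with $L^2$ estimation rate $\alpha_n$. Then least squares over a discretized sieve of monotone splines and sparse ReLU networks satisfies the error bound in (C4) with*

$$\eta_n\asymp\alpha_n\log^{3/2}n+n^{-1/3}\log^{1/2}n.$$

Thus (C4) holds if $\alpha_n=O(n^{-c})$ for some $c>1/7$. This is weaker than the condition $n\alpha_n^4\to0$ in Huang et al. (2026).

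**Theorem 1** (Nonparametric component) *Under (C1)–(C4), with probability tending to one uniformly,*

$$|\hat m(w)-m(w)|\le C(\log n/n)^{s/(s+d)}$$

*outside a set of volume $O(\eta_n)$. That set is empty if the hazard fits are also consistent in the supremum norm.*

This is the classical boundary rate. The next two theorems are the main results.

**Theorem 2** (Convergence rate) *Under (C1)–(C4), there is a constant $C$ such that*

$$\sup\ \mathbb P\big\{|\hat\theta_n-\theta|>C(\log n/n)^{\psi}\big\}\to0,$$

*where the supremum is over the model.*

**Theorem 3** (Minimax lower bound) *Fix known $p_0,p_1$ satisfying (C3). For every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\theta,m,f}\ \mathbb P\big(|\check\theta-\theta|>n^{-\psi-\varepsilon}\big)\ge\tfrac12 .$$

*The infimum is over all estimators, and the supremum is over (C1)–(C2). The bound remains true if the supremum is restricted to randomized trials. It also remains true if $\min(T,U)$ is observed.*

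An informal count explains the exponent. Up to logarithms, Step 3 finds $N\approx H^{-d}t^{1+d/\bar s}$ pairs. The threshold is known only to within $\delta$, so only a fraction $t$ of these pairs straddle it, and the others add noise. The signal $Nt$ exceeds the noise $\sqrt N$ when $t^{3+d/\bar s}$ exceeds $H^d$. Theorem 3 shows that neither larger matched groups nor the full likelihood can improve on this.

The rate is faster than $n^{-1/2}$ exactly when

$$s>1/\sqrt3\quad(d=1),\qquad s>\frac{d(d+1)}{d+3}\quad(d\ge2).$$

The boundary rate passes this mark only when $s>d$.

**Theorem 4** (Known design) *Suppose that $p_0,p_1$ and $f$ are known and that (C1)–(C3) hold. Then $\theta$ can be estimated with error $O_P\{(\log n/n)^{\psi_*}\}$ uniformly. The displayed bound of Theorem 3 holds with $f$ fixed and with $\psi_*$ in place of $\psi$.*

The upper bound adapts the area estimator of Korostelev and Tsybakov (1993), with inverse density weights as in Lewbel (2000). Since $0<\omega<d/2$, the three exponents are always distinct (Table 1). The gap between $\psi$ and $\psi_*$ is caused by the unknown covariate density alone.

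**Table 1** Exponents of convergence

| $(d,s)$ | $m$ | $\theta$, unknown $f$ | $\theta$, known $f$ |
|---|---|---|---|
| (1, 1) | 1/2 | 5/8 | 3/4 |
| (1, 2) | 2/3 | 3/4 | 5/6 |
| (2, 2) | 1/2 | 3/5 | 3/4 |
| (3, 2) | 2/5 | 1/2 | 7/10 |

## 4 Model diagnostic

A first question about model (2) is whether $X$ moves the change point at all, that is, whether $H_0:\theta=0$ holds. In general one can reject when $|\hat\theta_n|>C\kappa$.

In a randomized trial, $H_0$ implies that the two arms share both their threshold and the covariate distribution around it. Matching is then unnecessary. Let $K_i=\mathbf 1\{|E_i-\hat m(W_i)|\le C_0\delta\}$ and, summing over the third part of the sample, put

$$S_n=-\frac{\sum_i2X_iK_iY_i}{(\sum_iK_iY_i^2)^{1/2}}.$$

Say that *testing is impossible at distance $r_n$* if, for every sequence of tests, the size plus the largest type II error over $|\theta|\ge r_n$ has lower limit at least one.

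**Theorem 5** (Optimal tests) *Assume (C1)–(C4), and let $\varepsilon>0$.*

*(a) For large $C$, the test $|\hat\theta_n|>C\kappa$ has size tending to zero and power tending to one uniformly over $|\theta|>2C\kappa$. Testing is impossible at distance $n^{-\psi-\varepsilon}$.*

*(b) In a randomized trial, suppose that $\eta_n\sqrt{n\delta}\to0$. Then $S_n\to N(0,1)$ in distribution under $H_0$, and $|S_n|\to\infty$ in probability whenever $|\theta|\sqrt{n/\delta}\to\infty$. Testing is impossible at distance $n^{-\psi_*-\varepsilon}$.*

Here $\sqrt{\delta/n}=n^{-\psi_*+o(1)}$. The extra condition in (b) holds, for example, if $\eta_n=O(n^{-1/4})$ and $s>d$. Randomization therefore raises the testing exponent to $\psi_*$, while by Theorem 3 the estimation exponent stays at $\psi$.

## 5 Concluding remarks

We have determined the minimax exponent for the coefficients of an individualized change point, for every smoothness and dimension. Outside Proposition 1, the analysis of $\Delta$ uses only the relation $\mathbb P(\Delta=1\mid V,E)=p_I(V)$. The results therefore apply to any two-regime binary response model satisfying (C1)–(C4).

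The lower bound identifies the exponent but not the subpolynomial factor in the rate. The estimator is tuned with knowledge of $s$, and we have studied neither its limit law nor its finite-sample performance. It also remains open how the exponent moves from $\psi$ to $\psi_*$ as smoothness is imposed on $f$.

## Appendix: Proofs

Throughout, $n$ is large. The letters $c,C$ denote positive constants that depend only on the constants of the model and, in the lower bounds, on $\varepsilon$.

### A.1 Proof of Proposition 1

We use the proof of Theorem 1, and Lemma 5, in Schmidt-Hieber (2020). They provide a class of uniformly bounded sparse ReLU networks that approximates every member of the composite class within $O(\alpha_n)$ in the supremum norm. This class has a $1/n$-net of log-cardinality $O(n\alpha_n^2\log^3n)$.

Monotone linear splines with $\lceil n^{1/3}\rceil$ knots approximate $\Lambda_0$ within $O(n^{-1/3})$. Discretize the spline and regression coefficients at mesh $1/n$. We obtain a finite family $\mathcal P_n$ with $\log|\mathcal P_n|=O(n\eta_n^2)$ that approximates $p_0$ and $p_1$ uniformly within $O(\eta_n)$.

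For $p\in\mathcal P_n$, the variable $\mathbf 1\{E<0.1\}\{(\Delta-p)^2-(\Delta-p_0)^2\}$ is bounded. Its mean is comparable to $\int(p-p_0)^2d\mu$, and its variance is at most four times its mean. Bernstein's inequality and a union bound give $\int(\hat p_0-p_0)^2d\mu=O(\eta_n^2)$ with probability at least $1-1/n$. The same argument applies to $\hat p_1$. ∎

### A.2 Proof of Theorem 1

Condition on the first part of the sample, on the event in (C4). Put $\rho=(|\hat p_0-p_0|+|\hat p_1-p_1|)/c_0$. Then

$$|Y|\le1/c_0,\qquad|\mathbb E(Y\mid V,E)-I|\le\rho(V),\qquad\int\rho\,d\mu\le C\eta_n. \tag{3}$$

When $Y$ is set to zero, the middle bound holds because (C3) forces $\rho>1$.

Call a cube $Q$ *accurate* if $\int_{W\in Q}\rho\,d\mu\le c_2H^d$, where $c_2$ is a small constant. The other cubes have total volume $O(\eta_n)$, and there are none if $\sup\rho\le c_2$.

Fix an accurate cube. Rounding $\theta$ and the Taylor polynomial of $m$ gives a candidate $\sigma^*$ with $|\sigma^*-\zeta|\le C\delta$. Let $\sigma$ be a candidate whose coefficient vector is at distance $\epsilon\ge C'\delta$ from that of $\sigma^*$, and put

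$$G=\mathbf 1\{W\in Q\}(Y-\tfrac12)\big(\mathbf 1\{E>\sigma^*\}-\mathbf 1\{E>\sigma\}\big).$$

With $I$ in place of $Y$, this equals

$$\tfrac12\mathbf 1\{W\in Q\}\big(|I-\mathbf 1\{E>\sigma\}|-|I-\mathbf 1\{E>\sigma^*\}|\big).$$

The part of $[0,1]$ between $\zeta$ and $\sigma$ has length at least $\min(|\zeta-\sigma|,0.1)\ge c|\zeta-\sigma|$. Since $\Sigma$ is nonsingular, equivalence of norms in finite dimension gives $\int_{W\in Q}|\sigma-\sigma^*|\,d\mu\ge c\epsilon H^d$. By (C1) and (3),

$$\mathbb EG\ge(c\epsilon-C\delta-Cc_2\epsilon)H^d\ge c'\epsilon H^d,\qquad \mathbb EG^2\le C\epsilon H^d.$$

By Bernstein's inequality, $\sigma$ scores at least as high as $\sigma^*$ with probability at most $\exp(-cn\epsilon H^d)\le n^{-cC'}$. There are polynomially many cubes and candidates. For large $C'$, the coefficients of $\hat\sigma$ are therefore within $C'\delta$ of those of $\sigma^*$ in every accurate cube, with probability tending to one.

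On this event $|\tilde\theta-\theta|\le C\delta$. Within each accurate cube, the error $e=m-\hat m$ satisfies

$$|e(w)|\le C\delta,\qquad|e(w)-e(w')|\le C\delta(|w-w'|/H)^{\bar s}. \tag{4}$$

For $s\le1$, the second bound holds because $\hat m$ is constant on the cube. For $s>1$, it holds because the Taylor remainder and the polynomial error both have gradient $O(\delta/H)$. ∎

### A.3 Proof of Theorem 2

Condition on the first two parts, on the events above. The Poisson number exceeds $\lfloor n/3\rfloor$ with exponentially small probability, so we may treat the subjects in Step 3 as a Poisson process. Distinct boxes are then independent.

For a unit vector $v$, we have $\int(v^\top x)_+\,d\nu\ge v^\top\Sigma v/2\ge2c_1$. Hence both groups have $\nu$-measure at least $c_1$.

Fix $a\in\mathcal A$ with $|a-\theta|\le\kappa$, and $a'\in\mathcal A$ with $|a-a'|\ge C_1\kappa$. A subject has $I=1$ exactly when

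$$R>e(W)+(a-a')^\top X/2+(\theta-a)^\top X. \tag{5}$$

Consider a block of an accurate cube, and let $e_0$ be the value of $e$ at its center. By (4), $|e(W)-e_0|\le C\kappa$ on the block. For large $C_1$, the right side of (5) is therefore above $e_0+2\kappa$ on $G_+$ and below $e_0-2\kappa$ on $G_-$.

Consequently the regimes of a matched pair satisfy $I^-\ge I^+$ in every box over this block. In the box whose interval contains $e_0$, they satisfy $I^-=1$ and $I^+=0$. That box is used in Step 3 when $C_0$ is large, and all its values of $E$ lie in $[0.05,0.95]$.

Put $\lambda_1=nb^d\kappa\to0$ and $N=\lambda_1^2b^{-d}/t$. There are $O(b^{-d}/t)$ boxes. Each contains both groups with probability at most $C\lambda_1^2$, and the box just identified does so with probability at least $c\lambda_1^2$.

With $I$ in place of $Y$, the accurate cubes thus contribute at least $cNt$ to $\mathbb ED(a,a')$. The other cubes contribute $O(N\eta_n)$. By (3), returning from $I$ to $Y$ changes the mean for one box by at most $C\lambda_1n\kappa\int_{W\in\text{block}}\rho\,d\mu$. These changes also sum to $O(N\eta_n)$.

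With $z=d/\bar s$,

$$\frac{\omega}{s+d}\le\frac z{(1+z)(3+z)}\le\frac1{4+2\sqrt3}<\frac17 .$$

So $\eta_n=o(t)$ and $\mathbb ED(a,a')\ge cNt$. The summands are bounded, and their variances add up to $O(N)$. Since $t^{3+d/\bar s}=H^d$,

$$Nt^2\asymp n^2H^d\delta^2t^{3+d/\bar s}=(nH^d\delta)^2\asymp\log^2n.$$

Bernstein's inequality gives $\mathbb P\{D(a,a')\le0\}\le\exp(-c\log^2n)$. The net has polynomial size, so with probability tending to one, $a$ beats every $a'$ at distance $C_1\kappa$ or more.

The criterion of Step 4 is then less than $C_1\kappa$ at $a$, and hence at $\hat\theta_n$. Suppose that $|\hat\theta_n-a|\ge C_1\kappa$. Since $D$ is antisymmetric, $\hat\theta_n$ would not beat $a$, so its criterion would be at least $C_1\kappa$. This is a contradiction. Thus $|\hat\theta_n-\theta|\le(C_1+1)\kappa$, and $\kappa\asymp(\log n/n)^\psi$. ∎

### A.4 Two lemmas

Write $\ell=\log n$, and fix an integer $K$ and a measurable space $\mathcal S$. For a real function $v$ on $\mathcal S^J$, let $\|v\|_\otimes$ be the infimum of $\sum_j|c_j|$ over countable representations

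$$v(z_1,\dots,z_J)=\sum_jc_j\prod_{i=1}^Ja_{ji}(z_i),$$

with measurable $|a_{ji}|\le1$. This norm is submultiplicative and dominates the supremum norm.

A *configuration* $\mathbf z$ is a list of at most $K$ points of $\mathcal S$. For a vector-valued function of configurations, $\|\cdot\|_\otimes$ denotes the maximum over coordinates and over $J\le K$.

The first lemma shows that a random design density can make a parameter behave as if it had been chosen after seeing the design points.

**Lemma 1** *Fix $\varepsilon>0$ and $c_*\in(0,1)$. Let $u$ be a symmetric function of configurations, with values in a Euclidean space of fixed dimension and with $\|u\|_\otimes\le n^{-\varepsilon}$. For large $n$ there are laws $\pi_0,\pi_1$ of a pair $(F,\vartheta)$ with the following properties.*

*(a) $F$ maps $\mathcal S$ into $[1-c_*,1+c_*]$ and has the same countably supported law $\Pi$ under $\pi_0$ and $\pi_1$. Also $|\vartheta|_\infty\le\ell$.*

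*(b) Uniformly over configurations and $\iota\in\{0,1\}$, the law of $\vartheta$ under the probability measure proportional to $\prod_iF(z_i)\,d\pi_\iota$ is within $O(n^{-2})$ of $N(\iota u(\mathbf z),\mathrm{Id})$ in total variation.*

*Proof.* For a signed measure $\varsigma$ on functions, write $\hat\varsigma(\mathbf z)=\int\prod_iF(z_i)\,d\varsigma(F)$. Fix $c'>0$. We first show that every symmetric real function $v$ of configurations with finite norm equals $\hat\varsigma$, where $\varsigma$ is supported on countably many functions with $|F-1|\le c'$ and has total variation at most $C\|v\|_\otimes$.

By linearity, symmetrization and the polarization identity, it suffices to treat the following case: $v=\prod_ia(z_i)$ on configurations of one size $J$, with $|a|\le1$, and $v=0$ on all other sizes.

Take $F=y_0+y_1a$. On a configuration of size $j$, the product $\prod_iF(z_i)$ is homogeneous of degree $j$ in $(y_0,y_1)$. The coefficient of the monomial $y_0^0y_1^J$ is therefore exactly $v$. On polynomials of degree at most $K$, this coefficient is a fixed linear combination of values on a finite grid in $|y_0-1|+|y_1|\le c'$. This proves the claim.

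Now fix an integer $L\ge4/\varepsilon$. Choose $c'$ so small that products of at most $L$ such functions stay in $[1-c_*,1+c_*]$. For multi-indices $1\le|\alpha|\le L$, choose $\varsigma_\alpha$ with $\hat\varsigma_\alpha=u^\alpha/\alpha!$ and total variation $O(n^{-\varepsilon})$.

Let $*$ denote convolution under pointwise multiplication of functions, so that the transform $\varsigma\mapsto\hat\varsigma$ turns $*$ into a product. Set

$$\varpi=n^{\varepsilon/2}\sum_\alpha|\varsigma_\alpha|,\qquad\Pi_j=\sum_{i=0}^j\varpi^{*i},$$

where $\varpi^{*0}$ is the unit mass at $F\equiv1$. Then $|\varsigma_\alpha*\Pi_{L-1}|\le n^{-\varepsilon/2}\Pi_L$. The density $r_\alpha$ of $\varsigma_\alpha*\Pi_{L-1}$ with respect to $\Pi_L$ is therefore bounded by $n^{-\varepsilon/2}$. Let $\Pi$ be $\Pi_L$ normalized.

Let $\Gamma$ be the standard normal law conditioned on $|\vartheta|_\infty\le\ell$. Let $\overline{\mathrm{He}}_\alpha$ be the Hermite polynomial $\mathrm{He}_\alpha$ centered under $\Gamma$. Define $\pi_\iota$ by drawing $F\sim\Pi$ and then drawing $\vartheta$ from

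$$\Big\{1+\iota\sum_\alpha r_\alpha(F)\overline{\mathrm{He}}_\alpha(\vartheta)\Big\}\,d\Gamma(\vartheta).$$

This is a probability law because $n^{-\varepsilon/2}\ell^L\to0$. Hence (a) holds.

After weighting by $\prod_iF(z_i)$, the mean of $r_\alpha(F)$ is

$$\frac{\hat\varsigma_\alpha\hat\Pi_{L-1}}{\hat\Pi_L}=\frac{u^\alpha}{\alpha!}\Big(1-\frac{\hat\varpi^L}{\hat\Pi_L}\Big)=\frac{u^\alpha}{\alpha!}+O(n^{-2}),$$

since $\hat\Pi_L\ge1$ and $\hat\varpi=O(n^{-\varepsilon/2})$. The density of $N(u,\mathrm{Id})$ relative to $N(0,\mathrm{Id})$ is $\sum_\alpha u^\alpha\mathrm{He}_\alpha/\alpha!$, and the terms with $|\alpha|>L$ have total $L^2$ norm $O(n^{-\varepsilon L})$. Truncating at $\ell$ and recentering cause errors smaller than any power of $n^{-1}$. This proves (b). ∎

**Lemma 2** *Let $2\le J\le K$ and $1/n\le\varrho\le1$. For $y_1,\dots,y_J\in(-1,1)^d$ there are polynomials $L_1,\dots,L_J$ of degree less than $K$, permuted along with the points, whose coefficients satisfy $\|\cdot\|_\otimes\le C\ell^K/\varrho$. They satisfy $L_i(y_j)=\mathbf 1\{i=j\}$ outside a symmetric set of configurations, called irregular, of volume at most $C\varrho^d\ell^K$.*

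*Proof.* Put $R_0=4\sqrt d$. Let $\Phi$ be smooth, equal to 1 for $|v|\le R_0/2$ and to 0 for $|v|\ge R_0$. For $l\ge0$ set

$$\Phi_l(v)=\Phi(2^lv)-\Phi(2^{l+1}v),\qquad G_l(v)=\Phi_l(v)\,v/|v|^2 .$$

Then $\sum_l\Phi_l(v)=1$ for $0<|v|\le R_0/2$, and $\Phi_l(v)\ne0$ implies $2^l\le R_0/|v|$.

We have $G_l(v)=2^lG_0(2^lv)$, where $G_0$ is smooth and compactly supported. The Fourier coefficients of $G_l$ on a fixed large torus therefore have absolute sum $O(2^l)$. Separating each exponential into its factors in $y$ and $y'$ gives $\|G_l(y-y')\|_\otimes\le C2^l$. Define

$$L_i(y)=\sum_{(l_j):\ \sum_jl_j\le\log_2(1/\varrho)}\ \prod_{j\ne i}(y-y_j)^\top G_{l_j}(y_i-y_j).$$

There are $O(\ell^K)$ terms, and their coefficients have norm $O(1/\varrho)$. Clearly $L_i(y_j)=0$ for $j\ne i$. If $\prod_{j\ne i}(|y_i-y_j|/R_0)\ge\varrho$, the restriction on $(l_j)$ omits no nonzero term, so $L_i(y_i)=1$.

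Call a configuration irregular if this inequality fails for some $i$. Apply Markov's inequality with exponent $d-1/\ell$, using $\int_{|v|\le R_0}|v|^{-d+1/\ell}dv=O(\ell)$. The irregular set has volume at most $C\varrho^{d-1/\ell}\ell^{J-1}\le C\varrho^d\ell^K$. ∎

### A.5 Proof of Theorem 3

Fix a small $\varepsilon>0$ and an integer $K>2/\varepsilon$. In this subsection we redefine

$$H=n^{-(1+\varepsilon)/(s+d)},\quad\delta=H^s,\quad t=H^\omega,\quad\tau=\delta t,\quad\theta_n=\tau n^{-2\varepsilon}.$$

Put $(b,\varrho)=(H,t)$ if $s\ge1$, and $(b,\varrho)=(Ht^{1/s},1)$ if $s<1$. In both cases,

$$nH^d\delta=n^{-\varepsilon},\qquad b^s\varrho=\tau,\qquad(b\varrho)^d=H^{2d}t^{-3}. \tag{6}$$

For $\iota=0,1$ we construct a prior under which $\theta=(\iota\theta_n,0,\dots,0)^\top$, and we show that the two laws of the data merge in total variation. Write $x$ for the first coordinate of $X$.

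**Step 1: the surfaces.** Let $\varphi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\varphi(\cdot-k)=1$. *Cell $k$* is the set where $w/b-k\in(-1,1)^d$, and we write $\varphi_k(w)=\varphi(w/b-k)$. Only the finitely many indices relevant to $[0,1]^d$ are used. Define

$$m(w)=\frac12+\frac\delta{\ell^2}\sum_k\xi_k\varphi(w/H-k)+\frac{b^s}{\ell^2}\sum_k\varphi_k(w)P_k(w/b-k),$$

$$q(x,w)=\frac\tau{\ell^2}\sum_k\varphi_k(w)q_k(x).$$

The $\xi_k$ are independent and uniform on $[-1,1]$. Each $P_k$ is a polynomial of degree less than $K$, each $q_k$ is affine, and $\vartheta_k$ collects the coefficients of both.

Suppose that $|\vartheta_k|_\infty\le\ell$ for all $k$. Then $m-1/2$ has Hölder norm $O(1/\ell)$. Also $|\zeta-1/2|=O(\delta/\ell)$ and $|q|=O(\tau/\ell)$. Thus (C2) holds.

**Step 2: the design.** Let $\chi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Let $\mathcal S=(-1,1)^d\times[-1,1]\times\{0,1\}$. Given functions $F_k:\mathcal S\to[1-c_*,1+c_*]$, put

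$$F(w,x,A)=\prod_{k:\ w\in\text{cell }k}F_k(w/b-k,x,A).$$

The *band* is $\{|e-1/2|\le\delta\}$. Let $f$ be proportional to the function that equals 1 off the band and, on the band, equals

$$F(w,x,1)\,\chi\Big(\frac{e-\zeta}\tau\Big)+F(w,x,0)\Big\{1-\chi\Big(\frac{e-\zeta-q}\tau\Big)\Big\}. \tag{7}$$

Each $w$ lies in at most $2^d$ cells, and $q=o(\tau)$. Hence (C1) holds if $c_*$ is small. The normalizing constant is

$$\mathcal N(F)=1-2\delta+\int\{3\tau F(w,x,1)+(2\delta-3\tau)F(w,x,0)\}\,d\mu,$$

which does not depend on $\zeta$ or $q$.

Give each subject a latent type $A$. It is $\varnothing$ off the band, and it is 1 or 0 according to the term of (7) that generated the subject. Subjects of type 1 form a thin layer around the threshold.

Given $V$ and $A\in\{0,1\}$, the law of $(E,\Delta)$ depends on the parameters only through the *center*

$$\mathsf c=\zeta+(1-A)q.$$

Indeed, $E$ has density proportional to $\chi\{(e-\mathsf c)/\tau\}$ if $A=1$, and to $1-\chi\{(e-\mathsf c)/\tau\}$ on the band if $A=0$. In both cases $I=\mathbf 1\{E>\mathsf c\}$. For $A=0$ this holds because $|E-\mathsf c|\ge\tau>|q|$. For $A=\varnothing$, the conditional law is free of the parameters.

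**Step 3: the priors.** For a configuration of points $(y_i,x_i,A_i)$, define a polynomial $P^\circ$ and an affine function $q^\circ$ as follows.

- If no $A_i$ equals 1, take $P^\circ=0$ and $q^\circ(x)=x$.
- If only $A_j$ equals 1, take $P^\circ\equiv x_j$ and $q^\circ(x)=x-x_j$.
- Otherwise take $P^\circ=\sum_ix_iL_i$, with $L_i$ from Lemma 2, and $q^\circ=0$.

Then

$$P^\circ(y_i)+(1-A_i)q^\circ(x_i)=x_i\quad\text{for all }i, \tag{8}$$

unless the configuration is irregular and also has at least two points of type 1.

Let $u$ be the coefficient vector of $-\theta_n\ell^2(P^\circ/b^s,\ q^\circ/\tau)$. The indicators of the three cases have bounded $\|\cdot\|_\otimes$ norm. By Lemma 2 and (6),

$$\|u\|_\otimes\le C\theta_n\ell^{K+2}/\tau\le n^{-\varepsilon}.$$

Draw the pairs $(F_k,\vartheta_k)$ independently from the law $\pi_\iota$ of Lemma 1, and reweight their joint law by $\mathcal N(F)^n$. Together with the independent $\xi_k$, this is prior $\iota$.

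The reweighting cancels the normalizing constant in the likelihood of $\mathbf M=(V_i,A_i)_{i\le n}$. Let $\mathbf z_k$ list the points $(W_i/b-k,x_i,A_i)$ of the band subjects in cell $k$. Let $\mu_0$ be the product of $\mu$ with the probabilities $(1-2\delta,\ 2\delta-3\tau,\ 3\tau)$ for the types $(\varnothing,0,1)$. Two facts follow.

First, $\mathbf M$ has the same law under both priors. Its density with respect to $\mu_0^n$ is proportional to

$$\prod_k\hat\Pi(\mathbf z_k). \tag{9}$$

This law is a mixture of independent samples whose densities with respect to $\mu_0$ are at most $C$.

Second, given $\mathbf M$, all the $\xi_k$ and $\vartheta_k$ are independent. The $\xi_k$ remain uniform, and $\vartheta_k$ has the weighted law in Lemma 1(b) with $\mathbf z=\mathbf z_k$.

**Step 4: clusters.** Join two band subjects if $|W_i-W_j|_\infty<2H$, and call the connected components *clusters*. Each $\xi_k$, each $\vartheta_k$ and each factor in (9) involves at most one cluster.

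A cluster with more than $K$ members contains $K+1$ subjects within distance $2KH$ of one of them. The probability that this occurs is at most $Cn\delta(nH^d\delta)^K\le Cn^{1-\varepsilon K}\to0$. We work on the complementary event.

For each of the at most $2^dn$ occupied cells, replace the conditional law of $\vartheta_k$ by $N(\iota u(\mathbf z_k),\mathrm{Id})$. Clip the resulting centers to $|\mathsf c-1/2|\le\delta/2$, which has no effect under the original priors. Then generate $(E,\Delta)$ from the centers as in Step 2. By Lemma 1, this changes each law of the data by $O(1/n)$ in total variation.

Given $\mathbf M$, passing from $\iota=0$ to $\iota=1$ now translates the unclipped center of subject $i$ by

$$\theta_n\sum_k\varphi_k(W_i)\big\{x_i-P_k^\circ(W_i/b-k)-(1-A_i)q_k^\circ(x_i)\big\}, \tag{10}$$

where $P_k^\circ$ and $q_k^\circ$ are computed from $\mathbf z_k$.

At every $w$, some $\varphi(w/H-k)$ is at least $2^{-d}$. Because of the corresponding $\xi_k$, each unclipped center has conditional density at most $C\ell^2/\delta$. Clipping has probability at most $Ce^{-c\ell^4}$. Hence, for every $e$,

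$$\mathbb P(|\mathsf c_i-e|\le2\tau\mid\mathbf M)\le C\ell^2t. \tag{11}$$

**Step 5: one cluster.** Now condition only on the $V_i$ and on which subjects lie in the band. These variables have a common law under the two hypotheses. Given them, the observations in different clusters are independent.

By (9), within a cluster a type vector with $j$ ones has probability between $ct^j$ and $Ct^j$. This probability does not depend on $\iota$.

If no cell of a cluster is irregular, then (8) and (10) show that its observations have the same law under both hypotheses.

For any other cluster, consider the density of its pairs $(E_i,\Delta_i)$, relative to the uniform law on the band and counting measure. Write it as $Q+R_\iota$, where $Q$ comes from type vectors with at most one 1 and $R_\iota$ comes from the rest. By (8) and (10), $Q$ does not depend on $\iota$.

Given its center, a subject of type 0 has density between $c_0\mathbf 1\{|e-\mathsf c|>2\tau\}$ and 2. A subject of type 1 has density at most $t^{-1}\mathbf 1\{|e-\mathsf c|\le2\tau\}$.

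Keeping only the all-zero type vector and using (11), we get $Q\ge c(1-CK\ell^2t)\ge c'$. A type vector with $j\ge2$ ones contributes at most $Ct^j\cdot t^{-j}\cdot\ell^2t$ to $R_\iota$, again by (11). Therefore

$$\sup R_\iota\le C\ell^2t,\qquad\int R_\iota\le Ct^2 .$$

The squared Hellinger distance between the two laws of the cluster is thus at most

$$\int\frac{(R_0-R_1)^2}{4Q}\le C\ell^2t^3. \tag{12}$$

**Step 6: the whole sample.** By Lemma 2 and (6), the expected number of irregular cells is at most

$$Cb^{-d}\sum_{J=2}^K(nb^d\delta)^J\varrho^d\ell^K\le Cn^2\delta^2(b\varrho)^d\ell^K=Cn^{-2\varepsilon}t^{-3}\ell^K .$$

Squared Hellinger distance is subadditive over independent clusters. By (12), its average over the conditioning variables is $O(n^{-2\varepsilon}\ell^{K+2})\to0$. The two laws of the data therefore merge in total variation.

Consequently, every estimator errs by at least $\theta_n/2$ with probability at least $1/2-o(1)$ under one of the priors. Since $\theta_n\ge n^{-\psi-3\varepsilon}$ and $\varepsilon$ is arbitrary, the displayed bound follows.

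**Step 7: the two extensions.** Let $\nu$ be uniform on $\{\pm1/2\}$, and transform each observation as follows. Put $E'=(E+X+1/2)/2$, and draw an independent $X'\sim\nu$. If $X'=X$, keep $\Delta$. Otherwise draw a new response with success probability $p_j(U,X',Z)$, where $j=\mathbf 1\{X=1/2\}$.

The density of $(U,Z,E')$ has the same bounds as $f$. The transformed data form a randomized trial with parameters $\theta'=(1+\theta)/2$ and $m'=m/2+1/4$. To see this, note that the regime is preserved when $X'=X$. The new thresholds are near $1/4$ and $3/4$, so the regime equals $j$ when $X'\ne X$. The transformation uses no unknown parameter and cannot increase total variation. The bound therefore holds for randomized trials.

Finally, suppose that $\min(T,U)$ is observed. Under (C3), the two regime laws of $(\min(T,U),\Delta)$ given $V$ have a likelihood ratio bounded above and below. Take the regime-0 law as the reference measure for the response in Step 5. The proof then changes only in its constants. ∎

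### A.6 Proofs of Theorems 4 and 5

**Theorem 4, upper bound.** Use the tuning of Section 2 with $\hat p_j=p_j$. Then $\mathbb E(Y\mid V,E)=I$. By A.2, $\sup|\hat\sigma-\zeta|\le C_0\delta$ with probability tending to one. Let $\mathbb P_n$ average over the third part of the sample, and put

$$\check\theta=\Sigma^{-1}\Big[\int x\hat\sigma\,d\mu-\mathbb P_n\frac{X\,\mathbf 1\{|E-\hat\sigma|\le C_0\delta\}\,(Y-\mathbf 1\{E>\hat\sigma\})}{f(V,E)}\Big],$$

where $x$ again denotes the whole vector. On that event, the empirical term has conditional mean $\int x(\hat\sigma-\zeta)\,d\mu$ and variance $O(\delta/n)$. Since $\int x\zeta\,d\mu=\Sigma\theta$, the error is $O_P(\sqrt{\delta/n})$, which is within the stated rate.

**Theorem 4, lower bound.** Take $H$, $\delta$, the band and the clusters from A.5. Keep $f$ fixed, set all $P_k=0$, and put $\theta_n=\delta H^{d/2}$. Condition on all $(V_i,E_i)$. As before, with probability tending to one no cluster has more than $K$ members, and different clusters are independent.

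Each response pattern in a cluster has probability at least $c_0^K$. Between the two hypotheses, this probability changes by at most

$$\sum_i\mathbb P\{|E_i-m(W_i)|\le\theta_n\}\le C\ell^2H^{d/2}.$$

So each cluster contributes at most $C\ell^4H^d$ to the squared Hellinger distance. The expected number of clusters is $O(n\delta)$, so the total is $O(n^{-\varepsilon}\ell^4)\to0$. Since $\theta_n=n^{-(1+\varepsilon)\psi_*}$, the bound follows. ∎

**Theorem 5.** Part (a) follows from Theorem 2 and from A.5, where prior 0 satisfies $H_0$. The impossibility statement in (b) follows from the preceding argument with $f\equiv1$.

For the rest of (b), use the tuning of Section 2 and condition on the events in A.2. Let $K_\circ=\mathbf 1\{|E-\hat m(W)|\le C_0\delta\}$. The summands $G=-2XK_\circ Y$ are bounded.

We have $\mathbb EG^2\asymp\delta$. The upper bound is immediate. The lower bound holds because $\operatorname{Var}(Y\mid V,E)\ge c$ outside a set of $\mu$-measure $O(\eta_n)$. By (3) and randomization,

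$$\mathbb EG=\tfrac12\mathbb E\big[K_\circ\big(\mathbf 1\{E>m(W)-\theta/2\}-\mathbf 1\{E>m(W)+\theta/2\}\big)\big]+O(\delta\eta_n).$$

The first term vanishes if $\theta=0$. Otherwise, by (4), its absolute value is at least $c\min(|\theta|,\delta)$. The remainder is $o(\sqrt{\delta/n})$ by assumption.

Since $n\delta\to\infty$, we have $\sum_iG_i^2/(\lfloor n/3\rfloor\mathbb EG^2)\to1$ in probability. The Lindeberg theorem gives the null limit, and Chebyshev's inequality gives the power statement. ∎
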